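# A Short Proof of the Pointwise Continuum Limits of RNA Velocity Kernels

Claude

*Autonomous unpublished manuscript*

**Abstract.** Li, Shi, Wu and Zhou identified the limit generators of the random walks built from RNA velocity. We give a short, self-contained proof of their four limit theorems. As in their work, the limits are pointwise and concern the integral transition operators, with a bounded test function and a bounded sampling density. Their expansion lemmas are replaced by one exact identity and dominated convergence. A single argument covers the cosine and correlation schemes, for Gaussian and kNN kernels, where the (projected) velocity is nonzero. The number of neighbors need only satisfy $k_n/n\to0$ and $k_n/\ln n\to\infty$. The inner-product limit follows from the product rule. It requires a condition at infinity, which is tacit in the original proof. We prove it under that condition, and alternatively under explicit growth bounds, and we show that some condition is necessary.

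**AMS subject classifications:** 60J25, 62G20, 92B15

**Key words:** RNA velocity, continuum limit, infinitesimal generator, kNN radius.

## 1 Introduction

Single-cell RNA sequencing observes each cell only once, so the direction of development has to be inferred. RNA velocity [10] does this by comparing unspliced and spliced mRNA counts. The velocities are then turned into a random walk that prefers neighboring cells in the predicted direction [1, 10]. To interpret this walk, one needs to know which continuous dynamics it approximates.

Li, Shi, Wu and Zhou answered this question in Theorems 4.1–4.4 of [11], which together form the main result of that paper. The cosine scheme leads to transport along the normalized velocity, the correlation scheme to transport along a projection of it, and the inner-product scheme to a diffusion with drift. For the first two schemes, a k-nearest neighbor (kNN) kernel changes only the speed. The choice of bandwidth for finite samples was studied later in [12], and the limits have recently been used in [4].

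The proofs in [11] follow the diffusion map method [5]: expand an unnormalized kernel operator, then divide two expansions. This method has been developed on manifolds for asymmetric, local and variable bandwidth kernels [2, 3, 14], and it remains in use [15]. The closest precedent for our argument is the work of Ting, Huang and Jordan [16], who use the moments of a single jump instead. Their theorem assumes weights with a Taylor expansion at the base point, which excludes the discontinuous cosine weight, and it requires a convergence rate for random bandwidths. For isotropic directed graphs, Hashimoto, Sun and Jaakkola [8] use local moments together with mere convergence of the rescaled radius.

We consider three questions about the proof in [11]:

- Must the numerator and the denominator be expanded separately?
- Do the cosine and correlation schemes need their own coordinate computations?
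- Does the kNN limit need the refined radius estimate proved in the appendix of [11]?

The answer to each is no. We subtract $f(x)$ before taking any limit, as one does for jump moments. The denominator is then needed only to leading order, and so is the kNN radius. The density correction is needed only to first order, and one symmetry replaces the coordinate computations. What remains is the classical rescaling argument for approximate identities. Our proofs use no result from the papers cited.

Section 2 gives the definitions, the assumptions and the basic identity. Section 3 proves the limits, and Section 4 compares the two proofs. The Appendix proves the one fact about kNN radii that we use.

## 2 Transition probabilities among cells

### 2.1 Kernels and assumptions

Fix a point $x\in\mathbb R^d$. Let $v$ be the velocity field, $q$ the sampling density and $f$ a test function. All functions are measurable. As in [11], we assume throughout that:

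- $f$ and $q$ are bounded, and $q(x)>0$;
- $g:\mathbb R\to(0,\infty)$ is bounded and non-decreasing;
- $0\le h(s)\le Ce^{-cs}$ for $s\ge0$, and $h$ is not almost everywhere zero.

The letters $c,C$ denote positive constants that may change from line to line. They do not depend on the bandwidth or on the integration variables.

The transition kernel has the form
$$k_\epsilon(x,y)=\kappa_\epsilon\big(|y-x|/\sqrt\epsilon\big)\,V(x,y).$$
The *Gaussian kernel* is $\kappa_\epsilon(s)=h(s^2)$, and kNN kernels are defined in Section 3.3. The velocity factor is one of the following.

- **Cosine and correlation schemes:**
$$V(x,y)=g\big(\cos\langle\Pi(y-x),\Pi v(x)\rangle\big). \tag{2.1}$$
Here $\langle\cdot,\cdot\rangle$ denotes the angle and $\Pi$ is an orthogonal projection. The cosine scheme has $\Pi=I$. Pearson correlation is the cosine between centered vectors, so the correlation scheme has $\Pi=I-\mathbf 1\mathbf 1^T/d$.

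- **Inner-product scheme:**
$$V(x,y)=g\big((y-x)\cdot v(x)\big). \tag{2.2}$$

For $\alpha\in\mathbb R$, the transition operator is
$$\mathcal P_{\epsilon,\alpha}f(x)=\frac{\int k_\epsilon(x,y)\,q_\epsilon(y)^{-\alpha}f(y)\,q(y)\,dy}{\int k_\epsilon(x,y)\,q_\epsilon(y)^{-\alpha}\,q(y)\,dy},\qquad q_\epsilon(y)=\int k_\epsilon(y,y')q(y')\,dy'.$$
The integrands are taken to be zero where $q$ vanishes. The extra factor $q_\epsilon(x)^{-\alpha}$ in [11, (4.23)] cancels from this quotient. For the schemes (2.1) one takes $\alpha=0$ and writes $\mathcal P_\epsilon$.

### 2.2 The basic identity

Put $t=\sqrt\epsilon$ and
$$D_t(z)=\frac{f(x+tz)-f(x)}{t},\qquad W_t(z)=k_\epsilon(x,x+tz)\,q(x+tz)\,\big(t^{-d}q_\epsilon(x+tz)\big)^{-\alpha}.$$
The substitution $y=x+tz$ gives
$$\frac{\mathcal P_{\epsilon,\alpha}f(x)-f(x)}{t}=\frac{\int D_tW_t\,dz}{\int W_t\,dz}. \tag{2.3}$$
For the schemes (2.1), the limit generator is the value of the right side at $t=0$. For the scheme (2.2) this value is zero, and the limit generator is the derivative at $t=0$.

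We obtain dominating functions from an elementary fact. If $\varphi$ is bounded and differentiable at a point $a$, then
$$|\varphi(a+\xi)-\varphi(a)|\le C|\xi|\qquad\text{for all }\xi. \tag{2.4}$$
Differentiability gives this for small $\xi$, and boundedness gives it for the rest. In the same way, if $\varphi$ is bounded and twice differentiable at $a$, then
$$|\varphi(a+\xi)-\varphi(a)-\xi\cdot\nabla\varphi(a)|\le C|\xi|^2\qquad\text{for all }\xi. \tag{2.5}$$

## 3 Continuum limits

### 3.1 Continuum limit of cosine and correlation schemes

We allow the radial factor to depend on $\epsilon$, so that the result will also apply to kNN kernels. The limit may be taken along a sequence.

**Theorem 3.1** (Cosine and Correlation Schemes). *Consider the scheme (2.1) with $\Pi v(x)\ne0$, and put $\hat v=\Pi v(x)/|\Pi v(x)|$. Let $f$ be differentiable at $x$ and $q$ continuous at $x$. Suppose that $0\le\kappa_\epsilon(s)\le Ce^{-cs^2}$ and that $\kappa_\epsilon\to\kappa$ almost everywhere, where $\kappa$ is not almost everywhere zero. Then*
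$$\lim_{\epsilon\to0^+}\frac{\mathcal P_\epsilon f(x)-f(x)}{\sqrt\epsilon}=\frac{m_1}{m_0}\,\hat v\cdot\nabla f(x), \tag{3.1}$$
*where*
$$m_j=\int (z\cdot\hat v)^j\,\kappa(|z|)\,g\Big(\frac{z\cdot\hat v}{|\Pi z|}\Big)\,dz,\qquad j=0,1. \tag{3.2}$$
*In particular, this holds for the Gaussian kernel, with $\kappa(s)=h(s^2)$.*

*Proof.* Let $\omega(z)=\kappa(|z|)\,g(z\cdot\hat v/|\Pi z|)$, which is defined almost everywhere. Angles do not change under scaling, so $W_t\to q(x)\omega$ almost everywhere, and $W_t\le Ce^{-c|z|^2}$. Also $D_t\to z\cdot\nabla f(x)$, and $|D_t|\le C|z|$ by (2.4). By dominated convergence, (2.3) tends to
$$\frac1{m_0}\,\nabla f(x)\cdot\int z\,\omega(z)\,dz.$$

The orthogonal map $Sz=2(z\cdot\hat v)\hat v-z$ fixes $\hat v$. It commutes with $\Pi$, because $\Pi\hat v=\hat v$. Hence $\omega(Sz)=\omega(z)$, and
$$\int z\,\omega\,dz=\int\frac{z+Sz}{2}\,\omega\,dz=\hat v\int(z\cdot\hat v)\,\omega\,dz=m_1\hat v.\qquad\square$$

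**Remark 3.1.** The constants agree with those of [11]. For $\Pi=I$ and $d\ge2$, writing (3.2) in polar coordinates gives
$$m_j=C_d\int_0^\infty s^{d-1+j}\kappa(s)\,ds\int_{-\pi}^{\pi}\cos^j\theta\,|\sin\theta|^{d-2}g(\cos\theta)\,d\theta,$$
where $C_d=|S^{d-1}|/\int_{-\pi}^{\pi}|\sin\theta|^{d-2}d\theta$. These are [11, (4.12)–(4.13)]. For the correlation scheme, write $z=\Pi z+\mu\mathbf 1/\sqrt d$ and use polar coordinates for $\Pi z$. This gives the constants of [11, Lemma 4.2]; when $d=2$, the unit sphere in $\mathbf 1^\perp$ consists of two points. Thus Theorem 3.1 contains Theorems 4.1 and 4.2 of [11].

### 3.2 Continuum limit of inner-product scheme

Now take the scheme (2.2) with the Gaussian kernel. In this subsection, following the notation of [11],
$$m_0=\int h(|z|^2)\,dz,\qquad m_2=\frac1d\int|z|^2h(|z|^2)\,dz.$$
The weight in (2.3) is $W_t(z)=h(|z|^2)u_t(z)$, where
$$u_t(z)=g(tz\cdot v(x))\,q(x+tz)\,Q_t(z)^{-\alpha}, \tag{3.3}$$
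$$Q_t(z)=\int h(|w|^2)\,g\big(tw\cdot v(x+tz)\big)\,q(x+tz+tw)\,dw. \tag{3.4}$$
These formulas also make sense at $t=0$, where $Q_0=m_0g(0)q(x)$ and $u_0$ are positive constants. Note that $Q_t\le C$.

For $\alpha>0$, the factor $Q_t^{-\alpha}$ can be large far from $x$. We assume **either one** of the following conditions.

- **(F1)** The function $q\,(\epsilon^{-d/2}q_\epsilon)^{-\alpha}$ is bounded on $\mathbb R^d$, uniformly for small $\epsilon$.
- **(F2)** We have $h\ge c$ near $0$, and $\;1/g(-|v(y)|)+q(y)^{1-\alpha}\le Ce^{C|y|^2}$ for all $y$.

No condition at infinity is stated in [11]. However, the computation (4.26) there applies an expansion proved for bounded functions to the function in (F1), so (F1) is the setting of that proof. It holds automatically when $\alpha\le0$.

Condition (F2) is an alternative that can be checked directly. For example, if $h(s)=e^{-s}$, $\alpha\le1$, and either $v$ is bounded or $\inf g>0$, then it holds for every bounded density.

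**Lemma 3.1.** *Under (F1) or (F2), for every $\delta>0$,*
$$\int_{t(1+|z|)>\delta}W_t\,dz=o(t^2).$$

*Proof.* Under (F1) we have $W_t\le Ce^{-c|z|^2}$, and the claim is immediate. So assume (F2) and $\alpha>0$. We use a covering device familiar from kernel regression [7].

Tile $\mathbb R^d$ by congruent cubes $K$ of diameter at most $1$, so small that $h(|z-z'|^2)\ge c$ for $z,z'\in K$. Let $M=\int_Kq(x+tz')\,dz'$. Cubes with $M=0$ contribute nothing. Otherwise, let $z\in K$ and $t\le1$. Restricting (3.4) to $z+w\in K$ and using the monotonicity of $g$, we get
$$Q_t(z)\ge cM\,g(-|v(x+tz)|)\ge cMe^{-Ct^2|z|^2}.$$
An average lies between the infimum and the supremum, so also
$$M^{1-\alpha}\le C\sup_{z'\in K}q(x+tz')^{1-\alpha}\le Ce^{Ct^2|z|^2}.$$
For small $t$, the decay of $h$ absorbs these exponential factors. Thus $W_t(z)\le Ce^{-c|z|^2}q(x+tz)/M$, and so $\int_KW_t\le C\sup_Ke^{-c|z|^2}$, with constants independent of $K$. The sum over the cubes that meet $\{|z|>\delta/t-1\}$ is $O(e^{-c/t^2})$. $\square$

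**Theorem 3.2** (Inner-product Scheme). *Consider the scheme (2.2) with the Gaussian kernel, and assume (F1) or (F2). At the point $x$, let $f$ be twice differentiable, $q$ differentiable and $v$ continuous. Let $g$ be differentiable at $0$. Then*
$$\lim_{\epsilon\to0^+}\frac{\mathcal P_{\epsilon,\alpha}f(x)-f(x)}{\epsilon}=\frac{m_2}{m_0}\Big(\frac12\Delta f(x)+b\cdot\nabla f(x)\Big),$$
*where*
$$b=(1-\alpha)\frac{\nabla q(x)}{q(x)}+\frac{g'(0)}{g(0)}v(x).$$

*Proof.* A dot denotes the right derivative in $t$ at $0$, with $z$ fixed. Let $B_t=\{z:t(1+|z|)\le\delta\}$, where $\delta$ is so small that $v$ is bounded within distance $\delta$ of $x$.

For $z\in B_t$, (2.4) shows that the integrand in (3.4) differs from its value at $t=0$ by at most $Ct(|z|+|w|)h(|w|^2)$. Therefore $|Q_t-Q_0|\le Ct(1+|z|)$ on $B_t$, and we may differentiate under the integral. The terms linear in $w$ integrate to zero, so
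$$\dot Q=\int h(|w|^2)\big[g'(0)q(x)\,w\cdot v(x)+g(0)(z+w)\cdot\nabla q(x)\big]dw=Q_0\,\frac{z\cdot\nabla q(x)}{q(x)}.$$
Decrease $\delta$ so that $Q_t\ge Q_0/2$ on $B_t$. Then (3.3), (2.4) and (2.5) give, on $B_t$,
$$|u_t-u_0|\le Ct(1+|z|),\qquad |D_t|\le C|z|,\qquad |D_t-D_0|\le Ct|z|^2, \tag{3.5}$$
where $D_0=z\cdot\nabla f(x)$. Logarithmic differentiation of (3.3) gives $\dot u=u_0\,b\cdot z$, and Taylor's formula gives $\dot D=\frac12z^T\nabla^2f(x)z$.

The function $D_0W_0$ is odd, so its integral over the ball $B_t$ vanishes. By (3.5), $|D_tu_t-D_0u_0|\le Ct(1+|z|)^2$ on $B_t$. Dominated convergence and the product rule now give
$$\begin{aligned}
\frac1t\int_{B_t}D_tW_t\,dz&=\int_{B_t}h(|z|^2)\,\frac{D_tu_t-D_0u_0}{t}\,dz\\
&\longrightarrow\int h(|z|^2)\,(\dot Du_0+D_0\dot u)\,dz=u_0m_2\Big(\frac12\Delta f(x)+b\cdot\nabla f(x)\Big),
\end{aligned}$$
since $\int zz^Th(|z|^2)\,dz=m_2I$. Likewise $\int_{B_t}W_t\,dz\to u_0m_0$.

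Finally $|D_t|/t\le2\|f\|_\infty/t^2$, so by Lemma 3.1 both limits are unchanged when $B_t$ is replaced by $\mathbb R^d$. Dividing (2.3) by $t$ finishes the proof. $\square$

This is Theorem 4.3 of [11]. The proof uses no second derivative of $q$ or $g$.

**Remark 3.2.** Without a condition at infinity the statement is false, even for smooth data. The following examples show that neither growth bound in (F2) can simply be deleted. In both, $d=1$, $x=0$ and $h(s)=e^{-s}$.

(i) Take $g=1$, $q(y)=ce^{-y^4}$ and $\alpha=100$. For $2/t\le y\le3/t$, splitting the integral for $q_\epsilon(y)$ at $1/t$ gives $q_\epsilon(y)\le Ce^{-1/t^4}$. On this interval $k_\epsilon(0,y)q(y)\ge ce^{-90/t^4}$, so the weight $k_\epsilon q\,q_\epsilon^{-\alpha}$ is at least $ce^{10/t^4}$. On $[-1,1]$ the weight is $O(t^{-100})$. Hence $\mathcal P_{\epsilon,\alpha}f(0)\to0$ for $f$ supported in $[-1,1]$, and the generator diverges if $f(0)\ne0$.

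(ii) Take $\alpha=1$ and $g(s)=1/(1+e^{-s})$. Choose a smooth, positive, bounded density whose tail $T(y)=\int_y^\infty q$ equals $\exp(-e^{y^4})$ for $y\ge1$, and put $v=1/T$. Then
$$q_\epsilon(y)\le\|q\|_\infty\int_{-\infty}^0g(sv(y))\,ds+T(y)\le CT(y).$$
Thus $q(y)/q_\epsilon(y)\ge ce^{y^4}$ for $y\ge1$. The denominator of $\mathcal P_{\epsilon,1}f(0)$ is therefore infinite for every $\epsilon$.

### 3.3 Continuum limit with kNN kernels

Let $X_1,X_2,\dots$ be independent samples from $q$. Let $R_n$ be the distance from $x$ to its $k_n$th nearest neighbor among the first $n$ samples. With $V_d$ the volume of the unit ball, put
$$\epsilon_n=\Big(\frac{k_n}{nV_d}\Big)^{2/d},\qquad r_n=\frac{R_n}{\sqrt{\epsilon_n}},\qquad r=q(x)^{-1/d}.$$
The *kNN kernel* is $\kappa_{\epsilon_n}(s)=\mathbf 1_{\{s\le r_n\}}$. As in [11], the sample enters the operator through this radius.

**Theorem 3.3** (kNN-Cosine and kNN-Correlation Schemes). *Consider the scheme (2.1) with the kNN kernel and $\Pi v(x)\ne0$. Let $f$ be differentiable at $x$ and $q$ continuous at $x$. If $k_n/n\to0$ and $k_n/\ln n\to\infty$, then almost surely*
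$$\lim_{n\to\infty}\frac{\mathcal P_{\epsilon_n}f(x)-f(x)}{\sqrt{\epsilon_n}}=c_*\,q(x)^{-1/d}\,\hat v\cdot\nabla f(x).$$
*Here $c_*$ is the ratio $m_1/m_0$ in (3.2) for $\kappa=\mathbf 1_{[0,1]}$. It depends only on $g$, $d$ and the rank of $\Pi$.*

*Proof.* By Lemma A.1 below, $r_n\to r$ almost surely. On this event the $r_n$ are bounded and $\kappa_{\epsilon_n}\to\mathbf 1_{[0,r]}$ almost everywhere, so Theorem 3.1 applies. Substituting $z=rz'$ in (3.2) gives $m_1/m_0=c_*r$. The last assertion follows from the invariance of Lebesgue measure under orthogonal maps. $\square$

**Remark 3.3.** This contains Theorem 4.4 of [11]. The proof there uses $r_n=r+o(\sqrt{\epsilon_n})$, established under the assumption that $k_n/n^a\to\infty$ for some $a>2/(d+2)$. Here $k_n=\lceil\ln^2n\rceil$ already suffices. The product kernel $h(s^2)\mathbf 1_{\{s\le r_n\}}$ of [11, Remark 4.8] is covered in the same way. For it, (3.1) holds almost surely with $\kappa(s)=h(s^2)\mathbf 1_{\{s\le r\}}$, provided this function is not almost everywhere zero.

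## 4 Conclusion

The four continuum limits of [11] all follow from the identity (2.3). The table shows what replaces each part of the original argument.

| Step in [11] | Replacement |
|---|---|
| Three expansions for the angular schemes (Lemmas 4.1, 4.2, 4.4), followed by division | One passage to the limit in (2.3) |
| Two $d$-dimensional coordinate systems and their Jacobians | The symmetry $S$ |
| Second-order expansion (Lemma 4.3), applied to $q_\epsilon$ and again to the normalized kernel | One derivative of $Q_t$ and the product rule |
| Stirling and Laplace analysis of order statistics (Theorems A.1, A.2) | One binomial moment bound |

Like the original theorems, these are pointwise statements about integral operators. We make no claim about error rates for the finite transition matrix or about convergence of sample paths.

## Appendix: The kNN radius

Strong consistency of the kNN radius is classical [6, 13], and proofs by Chernoff bounds are standard (see, for example, [9]). We include a version that treats both tails at once.

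**Lemma A.1.** *Let $q$ be continuous and positive at $x$. If $k_n/n\to0$ and $k_n/\ln n\to\infty$, then $r_n\to r$ almost surely.*

*Proof.* Fix $\theta>0$ with $\theta\ne1$. Let $N_n$ count the points among $X_1,\dots,X_n$ in the closed ball of radius $\theta^{1/d}r\sqrt{\epsilon_n}$ about $x$. Then $N_n$ is binomial with parameters $n$ and $p_n$, where $np_n=k_n(\theta+o(1))$ by continuity of $q$. Using $1+s\le e^s$, we get
$$\mathbb E\,\theta^{\,k_n-N_n}=\theta^{k_n}\big(1+p_n(\theta^{-1}-1)\big)^n\le\exp\big(-k_n(\theta-1-\ln\theta+o(1))\big).$$
The right side is summable, because $\theta-1-\ln\theta>0$ and $k_n/\ln n\to\infty$. Hence $\theta^{k_n-N_n}\to0$ almost surely.

If $\theta>1$, this forces $N_n>k_n$, and so $r_n\le\theta^{1/d}r$, for all large $n$. If $\theta<1$, it forces $N_n<k_n$, and so $r_n>\theta^{1/d}r$, for all large $n$. Now let $\theta$ tend to $1$ from both sides through rational values. $\square$
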